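\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\SOS}{\mathbf{\Sigma}}
\newcommand{\mcD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Disjunctive Positivstellensatz from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi, Dash, Hua, and Stellato recently proved that the nonnegativity of any positive definite form can be certified by finitely many sum of squares identities of the same degree as the form, one for each region in a covering of the space. The covering is drawn from a family that is fixed in advance. We give a short proof of this disjunctive Positivstellensatz. The proof writes the certificate down, and one formula serves for every region and for every even degree of the forms that define the regions. A variant of the argument improves the known convergence rate of the associated hierarchy of semidefinite programs from $O(1/m)$ to $O(1/m^2)$.
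\end{abstract}

\section{Introduction}

A real polynomial is \emph{nonnegative} if it takes no negative value on $\reals^n$, and it is a \emph{sum of squares} (sos) if it equals $\sum_i g_i^2$ for some real polynomials $g_i$. The second property implies the first and can be tested by a semidefinite program (SDP), which accounts for its central role in polynomial optimization~\cite{Las01,Par03}.

Hilbert~\cite{Hil} showed that the converse implication fails, and Motzkin~\cite{Mot} later gave the explicit counterexample
\[
M(x_1,x_2)=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1.
\]
The classical remedies, such as the theorems of Artin~\cite{Art} and Reznick~\cite{Rez}, use an identity of higher degree and hence a larger SDP. Ahmadi, Dash, Hua, and Stellato~\cite{ADHS} proposed to keep the degree fixed and to use several identities instead. For example, they observed that
\[
M(x_1,x_2)=(1\mp x_1x_2)^2+(x_1^2x_2\mp x_1x_2^2)^2\pm 2x_1x_2(1\mp x_1x_2)^2.
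\]
The upper signs prove that $M\ge0$ where $x_1x_2\ge 0$, and the lower signs prove it where $x_1x_2\le 0$. Subdividing the domain had earlier been used in robust semidefinite programming~\cite{Ois}, in copositivity testing~\cite{BD}, and together with sos relaxations of fixed order~\cite{MP}.

The main theorem of~\cite{ADHS} states that every positive definite form has a certificate of this type, with no increase in degree. The proof given there is the only one we know of. It first obtains a certificate near one point by rearranging a Gram matrix, completing squares, and checking diagonal dominance. It transports this certificate around the sphere by dehomogenizing, homogenizing, and rotating, with constants controlled by a supremum over the orthogonal group. A second pair of statements then handles regions defined by forms of lower degree.

This paper addresses the following question: \emph{can all of these certificates be read off from one formula?} We show that they can. A nonnegative form $f$ is a perfect square on each line through the origin. If we split $x=y+v$ into its components along and orthogonal to such a line, then every monomial of $f(y+v)-f(y)$ contains a coordinate of $v$, and is therefore small near the line. Each of these monomials can be absorbed into the square of a binomial.

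\subsection{Organization and Contributions}

Section~\ref{sec:def} recalls the definitions. Section~\ref{sec:main} proves the disjunctive Positivstellensatz \cite[Theorem~1]{ADHS}, including the refinement that the regions may be defined by forms of any even degree from $2$ to the degree of the given form. That section is self-contained. Section~\ref{sec:rate}, which is not needed for the main theorem, improves the convergence rate in \cite[Theorem~7]{ADHS} from $O(1/m)$ to $O(1/m^2)$. Section~\ref{sec:concl} lists two remaining questions.

The theorem and the plan of covering the sphere by small caps are due to~\cite{ADHS}. Bounding a product by means of a binomial square is a standard step in sos proofs (see, e.g., \cite[Fact~3.9]{OZ}). It also underlies diagonally dominant certificates~\cite{AM}, including the one in \cite[Lemma~3]{ADHS}; see~\cite{Las07} for related sos criteria in terms of coefficients. Our simplification comes from two choices.
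\begin{itemize}
\item We expand $f(y+v)$ in $2n$ independent variables \emph{before} choosing the line. The constant is then the same for all lines, so no rotation, affine chart, Gram matrix, or uniformity argument is needed.
\item We apply the expansion to $f=p-p_{\min}\|x\|^d$, where $p_{\min}$ is the minimum of the given form $p$ on the unit sphere, and we bound the errors using powers of $\|x\|^2$. The sos multiplier is then a constant times such a power, so one identity covers all degrees of the defining forms.
\end{itemize}
As a result, Lemma~\ref{lem:local} below takes the place of Theorem~2, Lemma~3, Theorem~4, and Lemma~5 of~\cite{ADHS} in the proof of the main theorem.

\section{Disjunctive SOS Certificates}\label{sec:def}

Throughout, $d=2k\ge 2$ is even, $H_{n,d}$ is the space of forms (homogeneous polynomials) of degree $d$ in $n$ variables, and $\|x\|$ is the Euclidean norm. For a polynomial $f$, we write $\|f\|_1$ for the sum of the absolute values of its coefficients. For $p\in H_{n,d}$, we set
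\[
p_{\min}:=\min_{\|x\|=1}p(x),\qquad K(p):=2^d\,\big\|\,p-p_{\min}\|x\|^d\,\big\|_1 .
\]
The form $p$ is \emph{positive definite} if $p_{\min}>0$. We need Definitions~1 and~2 of~\cite{ADHS} only in the case where each region is described by a single inequality.

\begin{definition}
A finite collection $\mcD=\{\{q_1\},\ldots,\{q_r\}\}$, where the $q_i$ are polynomials, is an \emph{algebraic disjunction} of $\reals^n$ if every $x\in\reals^n$ satisfies $q_i(x)\ge 0$ for some~$i$.
\end{definition}

\begin{definition}
For such a collection, $\SOS^d_{n,d}(\mcD)$ is the set of polynomials $p$ that can be written as
\[
p=\sigma_i+s_iq_i,\qquad i=1,\ldots,r,
\]
where $\sigma_i$ and $s_i$ are sos, $\deg\sigma_i\le d$, and $\deg(s_iq_i)\le d$.
\end{definition}

The $i$-th identity shows that $p\ge0$ wherever $q_i\ge 0$. Hence all members of $\SOS^d_{n,d}(\mcD)$ are nonnegative.

\section{A Short Proof of the Disjunctive Positivstellensatz}\label{sec:main}

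For a nonzero vector $u\in\reals^n$ and a real number $m>0$, define two quadratic forms in $x$:
\[
\rho(x;u):=\|x\|^2-\frac{(u^Tx)^2}{\|u\|^2},\qquad q_m(x;u):=\|x\|^2-m^2\rho(x;u).
\]
The first is the squared distance from $x$ to the line $\reals u$. A unit vector $x$ thus satisfies $q_m(x;u)\ge 0$ exactly when it lies within distance $1/m$ of this line.

\begin{theorem}[Disjunctive Positivstellensatz of~\cite{ADHS}]\label{thm:main}
Fix a dimension $n$, an even degree $d$, and an even integer $d'\in\{2,\ldots,d\}$. For every integer $m\ge1$, the collection
\[
\mcD^m_{d'}:=\Big\{\big\{\|x\|^{d'-2}q_m(x;u)\big\}\ :\ u\in\{-nm,\ldots,nm\}^n,\ u\neq0\Big\}
\]
is an algebraic disjunction of $\reals^n$ in which each subset consists of one form of degree $d'$. If $p\in H_{n,d}$ is positive definite, then $p\in\SOS^d_{n,d}(\mcD^m_{d'})$ whenever $m\ge K(p)/p_{\min}$.
\end{theorem}

Section~\ref{sec:local} gives the identity attached to one line, and Section~\ref{sec:global} deduces the theorem from it.

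\subsection{A Local Identity}\label{sec:local}

\begin{lemma}\label{lem:local}
For each $f\in H_{n,d}$, there is a constant $C$ with $0\le 2C\le 2^d\|f\|_1$ such that
\begin{equation}\label{eq:sigma}
\sigma(x):=f(x)+\frac{C}{m}\big(\|x\|^2+m^2\rho(x;u)\big)\|x\|^{d-2}
\end{equation}
is sos for every real $m>0$ and every $u\ne0$ with $f(u)\ge 0$.
\end{lemma}

\begin{proof}
Let $y$ and $v$ be two vectors of $n$ variables each, and let $N:=\|y\|^2+\|v\|^2$. Every monomial of $f(y+v)-f(y)$ has degree $2k$ and is divisible by some $v_i$. Cutting each monomial into two halves, we write
\[
f(y+v)=f(y)+\sum_j 2c_jA_jB_j,
\]
where $c_j>0$, each $A_j$ is a monomial of degree $k$ up to sign, and each $B_j$ is a monomial of degree $k$ divisible by some $v_i$. Let $C:=\sum_jc_j$. Each monomial of $f$ expands into $2^d$ terms, so $2C\le 2^d\|f\|_1$. Multiplying out $(A_j+mB_j)^2$ shows that
\begin{equation}\label{eq:key}
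\begin{aligned}
&f(y+v)+\frac Cm\big(N+m^2\|v\|^2\big)N^{k-1}\\
&\qquad=f(y)+\sum_j\frac{c_j}{m}\Big[(A_j+mB_j)^2+\big(N^k-A_j^2\big)+m^2\big(\|v\|^2N^{k-1}-B_j^2\big)\Big].
\end{aligned}
\end{equation}
Both $N^k$ and $\|v\|^2N^{k-1}$ expand into sums of squared monomials. The first sum includes $A_j^2$ and the second includes $B_j^2$. Hence each square bracket is sos.

Now substitute the linear forms $y=(u^Tx/\|u\|^2)\,u$ and $v=x-y$. Then $N=\|x\|^2$ and $\|v\|^2=\rho(x;u)$, so the left-hand side of~\eqref{eq:key} becomes $\sigma(x)$. On the right-hand side, the brackets remain sos, and $f(y)=f(u)\,(u^Tx/\|u\|^2)^{2k}$ is a square because $f(u)\ge0$.
\end{proof}

\subsection{From the Local Identity to the Global Positivstellensatz}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To see that the regions cover $\reals^n$, it suffices by homogeneity to consider $x$ with $\|x\|=nm$. Rounding the coordinates of $x$ gives $u\in\{-nm,\ldots,nm\}^n$ with $\|x-u\|<n=\|x\|/m$. Thus $u\neq 0$ and $\rho(x;u)\le\|x-u\|^2\le\|x\|^2/m^2$, which means that $q_m(x;u)\ge0$.

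Next, the form $f=p-p_{\min}\|x\|^d$ is nonnegative, so Lemma~\ref{lem:local} applies to it for every $u\ne 0$, with $2C\le K(p)$. Since $\|x\|^2+m^2\rho(x;u)=2\|x\|^2-q_m(x;u)$, equation~\eqref{eq:sigma} rearranges to
\begin{equation}\label{eq:cert}
p(x)=\Big[\sigma(x)+\Big(p_{\min}-\frac{2C}{m}\Big)\|x\|^d\Big]+\Big[\frac Cm\|x\|^{d-d'}\Big]\cdot\|x\|^{d'-2}q_m(x;u).
\end{equation}
If $m\ge K(p)/p_{\min}$, the two brackets are sos forms of degrees $d$ and $d-d'$, as required.
\end{proof}

The proof of the main theorem is now complete. We add two remarks on what else it gives.

\begin{remark}[The disjunctions of~\cite{ADHS}]\label{rem:transfer}
The certificate carries over to the particular family used in \cite[equation~(15)]{ADHS}, which we denote by $\widetilde{\mcD}^m_{d'}$. For a unit vector $u$, write $a=(u^Tx)^2$, $b=\rho(x;u)$, and $\ell=d'/2$. For $m\ge2$, that family consists of the forms
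\[
\tilde q_m(x;u):=a^\ell-t_m\sum_{i=1}^{\ell}a^{\ell-i}b^i,\qquad\text{where}\quad t_m:=\Big(\sum_{i=1}^{\ell}m^{-2i}\Big)^{-1}\ge m^2-1.
\]
Here $u$ ranges over a finite net, chosen so that every $x$ satisfies $m^2b\le a$, and hence $\tilde q_m(x;u)\ge0$, for some $u$ in the net. Let $\mu:=(2^{1-\ell}t_m)^{1/2}$. Since $\|x\|^2=a+b$, we have
\begin{equation}\label{eq:transfer}
\|x\|^{d'-2}q_\mu(x;u)-\tilde q_m(x;u)=\big((a+b)^\ell-a^\ell\big)+t_m\sum_{i=1}^\ell\Big(1-2^{1-\ell}\binom{\ell-1}{i-1}\Big)a^{\ell-i}b^i.
\end{equation}
The right-hand side is a polynomial with nonnegative coefficients in the sos forms $a$ and $b$, so it is sos. Any certificate that uses $\|x\|^{d'-2}q_\mu$ therefore gives one that uses $\tilde q_m$, with the same multiplier. Identity~\eqref{eq:cert} is valid with the real number $\mu$ in place of $m$, and $\mu\to\infty$ as $m\to\infty$. Hence every positive definite $p\in H_{n,d}$ lies in $\SOS^d_{n,d}(\widetilde{\mcD}^m_{d'})$ for all large~$m$.
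\end{remark}

\begin{remark}[Linear programming suffices]
In Lemma~\ref{lem:local}, we have $f(y)=f(u/\|u\|)\|y\|^d$ after the substitution. The first bracket in~\eqref{eq:cert} is therefore a nonnegative combination of the squares $A^2$ and $(A\pm mB)^2$, where $A$ and $B$ are monomials of degree $k$ in the linear forms $y_i$ and $v_i$. This finite list does not depend on $p$, so a certificate can be found by a linear program. The corresponding observation in \cite[Remark~2]{ADHS} leads to a second-order cone program.
\end{remark}

\section{A Quadratic Convergence Rate}\label{sec:rate}

For any form $p\in H_{n,d}$ and any algebraic disjunction $\mcD$, the number
\[
\gamma(p;\mcD):=\sup\big\{\gamma\in\reals\ :\ p-\gamma\|x\|^d\in\SOS^d_{n,d}(\mcD)\big\}
\]
is a lower bound on $p_{\min}$. It is the value of an SDP whose semidefinite blocks have size bounded in terms of $n$ and $d$. Theorem~7 of~\cite{ADHS} states that $p_{\min}-\gamma(p;\widetilde{\mcD}^m_d)=O(1/m)$, and this rate can also be read off from~\eqref{eq:cert} and~\eqref{eq:transfer}. The hierarchy in fact converges faster.

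\begin{theorem}\label{thm:rate}
For every $p\in H_{n,d}$, every even $d'\in\{2,\ldots,d\}$, and every integer $m\ge2$,
\[
p_{\min}-\gamma(p;\mcD^m_{d'})\le\frac{2K(p)}{m^2}
\qquad\text{and}\qquad
p_{\min}-\gamma(p;\widetilde{\mcD}^m_{d'})\le\frac{2^{d'/2}K(p)}{m^2-1}.
\]
\end{theorem}

The proof rests on the following lemma, in which the line through $u$ is replaced by a plane that also contains the gradient at $u$. We use the classical fact that a nonnegative form in at most two variables is sos~\cite{Hil}.

\begin{lemma}\label{lem:plane}
Let $f\in H_{n,d}$ be nonnegative, and let $K:=2^d\|f\|_1$. Then, for every $u\neq0$, the form $f(x)+2K\rho(x;u)\|x\|^{d-2}$ is sos.
\end{lemma}

\begin{proof}
In independent variables $y$ and $v$, define
\[
R(y,v):=f(y+v)-f(y)-\nabla f(y)^Tv,\qquad W(y,v):=\|v\|^2\big(\|y\|^2+\|v\|^2\big)^{k-1}.
\]
The form $R$ consists of the terms of $f(y+v)$ of degree at least two in $v$. We can therefore write $R=\sum_j2c_jA_jB_j$ as in the proof of Lemma~\ref{lem:local}, where $\sum_j2c_j\le K$ and now \emph{both} $A_j$ and $B_j$ are divisible by a coordinate of $v$. The forms
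\[
2W\pm2A_jB_j=(A_j\pm B_j)^2+(W-A_j^2)+(W-B_j^2)
\]
are then sos, as is $W$. Summing with weights $c_j$ shows that $KW+R$ and $KW-R$ are sos.

Let $E$ be the span of $u$ and $\nabla f(u)$. Substitute $y=(u^Tx/\|u\|^2)\,u$ and $v=x-y$, and let $w$ be the orthogonal projection of $v$ onto $E$. All three vectors are linear in $x$. By homogeneity, $\nabla f(y)$ is a multiple of $\nabla f(u)$ and so lies in $E$. Hence $\nabla f(y)^Tv=\nabla f(y)^Tw$, which gives $f(x)=f(y+w)+R(y,v)-R(y,w)$. Consequently,
\begin{align*}
f(x)+2KW(y,v)={}&f(y+w)+(KW+R)(y,v)+(KW-R)(y,w)\\
&+K\big(W(y,v)-W(y,w)\big).
\end{align*}
The first term on the right is sos because $y+w\in E$, and the restriction of $f$ to $E$ is a nonnegative form in at most two variables. The next two terms are sos by the previous paragraph. Since $\|v\|^2=\|w\|^2+\|v-w\|^2$, the last term is a polynomial with nonnegative coefficients in $\|y\|^2$, $\|w\|^2$, and $\|v-w\|^2$, so it is sos too. Finally, $W(y,v)=\rho(x;u)\|x\|^{d-2}$.
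\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $f=p-p_{\min}\|x\|^d$ and $K=K(p)$. For every $u\ne0$ and every real $m>0$,
\[
p(x)-\Big(p_{\min}-\frac{2K}{m^2}\Big)\|x\|^d=\Big[f(x)+2K\rho(x;u)\|x\|^{d-2}\Big]+\Big[\frac{2K}{m^2}\|x\|^{d-d'}\Big]\cdot\|x\|^{d'-2}q_m(x;u).
\]
The first bracket is sos by Lemma~\ref{lem:plane}, and this proves the first bound. For the second bound, use the same identity with the number $\mu$ of Remark~\ref{rem:transfer} in place of $m$, apply~\eqref{eq:transfer}, and note that $2K/\mu^2=2^{d'/2}K/t_m\le 2^{d'/2}K/(m^2-1)$.
\end{proof}

\begin{remark}[The number of regions]
The identities above hold for all $u\neq0$. The integer grid can thus be replaced by any finite set of unit vectors that comes within distance $1/m$ of every unit vector, and there is such a set with at most $(1+2m)^n$ points \cite[Section~4.2]{Ver}. For positive definite $p$, this many regions suffice as soon as $m\ge\sqrt{2K(p)/p_{\min}}$. When $n$ and $d$ are fixed and $\|p\|_1=1$, this threshold is $O(p_{\min}^{-1/2})$, whereas the threshold in \cite[Theorem~6]{ADHS} is of order $p_{\min}^{-1}$. We have not tried to optimize the dependence on $n$ and~$d$.
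\end{remark}

\section{Conclusions and Future Directions}\label{sec:concl}

We derived the disjunctive Positivstellensatz from identity~\eqref{eq:key}, which compares a form with its restriction to a line. Comparing it instead with its restriction to a plane gave a convergence rate of $O(1/m^2)$.

Two questions remain. First, we do not know whether this rate is optimal, and the answer may depend on $d'$, since our certificates use only multipliers proportional to $\|x\|^{d-d'}$. Second, identity~\eqref{eq:cert} needs $p_{\min}>0$ to absorb the error $2C/m$. It therefore does not settle the question, raised in~\cite{ADHS}, of whether every nonnegative form with zeros has a disjunctive sos certificate.

\begin{thebibliography}{99}

\bibitem{ADHS} A.~A. Ahmadi, S.~Dash, Y.~Hua, and B.~Stellato, ``Disjunctive sum of squares,'' arXiv:2605.28674, 2026.

\bibitem{AM} A.~A. Ahmadi and A.~Majumdar, ``DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization,'' \emph{SIAM Journal on Applied Algebra and Geometry}, vol.~3, pp.~193--230, 2019.

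\bibitem{Art} E.~Artin, ``\"Uber die Zerlegung definiter Funktionen in Quadrate,'' \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, vol.~5, pp.~100--115, 1927.

\bibitem{BD} S.~Bundfuss and M.~D\"ur, ``Algorithmic copositivity detection by simplicial partition,'' \emph{Linear Algebra and its Applications}, vol.~428, pp.~1511--1523, 2008.

\bibitem{Hil} D.~Hilbert, ``\"Uber die Darstellung definiter Formen als Summe von Formenquadraten,'' \emph{Mathematische Annalen}, vol.~32, pp.~342--350, 1888.

\bibitem{Las01} J.~B. Lasserre, ``Global optimization with polynomials and the problem of moments,'' \emph{SIAM Journal on Optimization}, vol.~11, pp.~796--817, 2001.

\bibitem{Las07} J.~B. Lasserre, ``Sufficient conditions for a real polynomial to be a sum of squares,'' \emph{Archiv der Mathematik}, vol.~89, pp.~390--398, 2007.

\bibitem{MP} H.~Mohammadi and M.~M. Peet, ``Combining SOS and moment relaxations with branch and bound to extract solutions to global polynomial optimization problems,'' preprint, 2017.

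\bibitem{Mot} T.~S. Motzkin, ``The arithmetic-geometric inequality,'' in \emph{Inequalities}, Academic Press, pp.~205--224, 1967.

\bibitem{OZ} R.~O'Donnell and Y.~Zhou, ``Approximability and proof complexity,'' arXiv:1211.1958, 2012.

\bibitem{Ois} Y.~Oishi, ``A region-dividing approach to robust semidefinite programming and its error bound,'' Technical Report METR 2006-10, University of Tokyo, 2006.

\bibitem{Par03} P.~A. Parrilo, ``Semidefinite programming relaxations for semialgebraic problems,'' \emph{Mathematical Programming}, vol.~96, pp.~293--320, 2003.

\bibitem{Rez} B.~Reznick, ``Uniform denominators in Hilbert's seventeenth problem,'' \emph{Mathematische Zeitschrift}, vol.~220, pp.~75--97, 1995.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
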